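\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{12}{15}\selectfont}
\subsectionfont{\fontsize{12}{15}\selectfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}

\begin{document}

{\centering {\large {\bf An Elementary Proof of Asymptotic Normality for Estimators of the Youden Index and the Optimal Cutoff Point under Density Ratio Models}} \par}

\bigskip
\hrule

{\small
\begin{quotation}
\noindent
The Youden index measures how well a biomarker separates two populations, and the point at which it is attained serves as a diagnostic cutoff. Yuan, Li and Wu (2021) proved that the maximum empirical likelihood estimators of both quantities are asymptotically normal under a density ratio model, with or without a lower limit of detection. Their argument imports four asymptotic results, including a Bahadur-type oscillation bound. We give a short, self-contained proof of the whole theorem, with the same conditions and the same variance formulas. The only limit theorems it uses are the law of large numbers and the central limit theorem. The main point is that the fitted density ratio equals one at the estimated cutoff, which makes an oscillation bound unnecessary.
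\end{quotation}
}

\hrule
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{INTRODUCTION}

A continuous biomarker becomes a diagnostic test once a threshold is fixed, and the receiver operating characteristic curve records the error rates as the threshold moves. Write $F_0$ and $F_1$ for the cumulative distribution functions (CDFs) of the biomarker among healthy and diseased individuals, and put $H=F_0-F_1$. If values above $x$ are declared positive, sensitivity and specificity add up to $1+H(x)$. The index of \cite{youden} and its optimal cutoff point are
\[
J=\max_x H(x),\qquad c=\arg\max_x H(x).
\]

Nonparametric estimators of $(J,c)$ were analysed by \cite{hsieh}, whose estimators of $c$ fall short of the rate $n^{-1/2}$ in a sample of size $n$. That rate can be recovered under the density ratio model (DRM) of \cite{anderson} and \cite{qin},
\begin{equation}\label{drm}
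dF_1(x)=\exp\{\bth^T\bQ(x)\}\,dF_0(x),\qquad
\bth^T=(\alpha,\bbeta^T),\quad \bQ(x)^T=(1,\bq(x)^T),
\end{equation}
in which the function $\bq$ is known and $F_0$ is unspecified. \cite{yuan} constructed maximum empirical likelihood estimators (MELEs) $(\hat J,\hat c)$ under \eqref{drm}, allowing for a lower limit of detection (LLOD), and proved them asymptotically normal.

Their proof draws four results from \cite{cai}. These are a central limit theorem for $\hat\bth$, a uniform $n^{-1/2}$ rate for the fitted CDFs $\hat F_0$ and $\hat F_1$, a joint central limit theorem for these CDFs with its covariance matrix, and the oscillation bound
\begin{equation}\label{osc}
\sup_{|x-c_0|<Kn^{-1/2}}\big|(\hat F_k-F_k)(x)-(\hat F_k-F_k)(c_0)\big|
=O_p\{n^{-3/4}(\log n)^{1/2}\}
\end{equation}
around the true cutoff $c_0$. The last of these deals with the evaluation of step functions at the random point $\hat c$. It belongs to the theory of Bahadur representations, which \cite{chen} developed for the DRM. More recently, \cite{liu} obtained the joint limit law of the estimated sensitivity and specificity when there is no LLOD, and they report using empirical process techniques to handle the random cutoff. \cite{chang} established related limit laws for a Box--Cox DRM with an imperfect reference standard.

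We prove the theorem of \cite{yuan} without citing any of these results. The simplification comes from treating the two fitted CDFs together. They satisfy \eqref{drm} exactly, so $\hat H=\hat F_0-\hat F_1$ obeys
\begin{equation}\label{key}
\hat H(\hat c)-\hat H(c_0)=\int_{c_0}^{\hat c}\big[1-\exp\{\hat\bth^T\bQ(x)\}\big]\,d\hat F_0(x).
\end{equation}
The integrand vanishes at $\hat c$ and is $O_p(n^{-1/2})$ over the range of integration, whose $\hat F_0$-mass tends to zero. Thus \eqref{key} is $o_p(n^{-1/2})$, and mere consistency of the fitted CDFs replaces both \eqref{osc} and the uniform rate. The two central limit theorems are replaced by one linearization of logistic residuals, and the variance of $\hat J$ then follows from Pythagoras' theorem.

Several ingredients are borrowed. The link between \eqref{drm} and logistic regression is classical \citep{prentice,qin}, and \cite{qin} already compared the fitted and empirical CDFs. We locate $\hat\bth$ by concavity, in the manner of \cite{haberman} and \cite{hjort}. Our treatment of $\hat c$ condenses that of \cite{yuan}: find a root near $c_0$, compare values of $\hat H$, and linearize. The variance calculation is an orthogonality argument of the kind found in \cite{hausman} and \cite{pierce}. Finally, \eqref{key} is a sample counterpart of the fact that errors near the decision boundary cost a plug-in classifier little \citep[Theorem 2.2]{devroye}. We are not aware of an earlier use of it to remove \eqref{osc}.

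Section \ref{main} defines the estimators and states the theorem, and Section \ref{remarks} records some by-products of the argument. The Appendix contains the conditions and the complete proof.

\section{MAIN RESULTS}\label{main}

\subsection{The Estimators of $J$ and $c$ under the DRM}

Suppose that $F_0$ and $F_1$ have densities $f_0$ and $f_1$, and that independent random samples of sizes $n_0$ and $n_1$ are drawn from them. Pool the samples as $(X_i,D_i)$, $i=1,\ldots,n$, where the fixed label $D_i$ is $k$ if $X_i$ comes from $F_k$. Put $\lambda_k=n_k/n$ and $\rho=n_1/n_0$. Let $r\in[-\infty,\infty)$ be the LLOD, with $r=-\infty$ for fully observed data. The value $X_i$ is recorded only for $i\in M=\{i:X_i\ge r\}$, and $m_k$ counts the recorded values in group $k$.

The MELEs maximize the empirical likelihood
\[
L_n=\prod_{k=0}^1(1-\zeta_k)^{n_k-m_k}\prod_{i\in M}p_i\,e^{D_i\bth^T\bQ(X_i)}
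\]
subject to $p_i\ge0$ and $\zeta_k=\sum_{i\in M}p_i\,e^{k\bth^T\bQ(X_i)}\in(0,1]$ for $k=0,1$. Their explicit form is due to \cite{cai}, and we rederive it for completeness. Define
\[
\pi_{\bth}(x)=\frac{\rho e^{\bth^T\bQ(x)}}{1+\rho e^{\bth^T\bQ(x)}},\qquad
\ell_n(\bth)=\sum_{i\in M}\Big[D_i\bth^T\bQ(X_i)-\log\big\{1+\rho e^{\bth^T\bQ(X_i)}\big\}\Big].
\]
The numbers $\lambda_0p_i\{1+\rho e^{\bth^T\bQ(X_i)}\}$, $i\in M$, and $\lambda_k(1-\zeta_k)$, $k=0,1$, sum to one, and $L_ne^{-\ell_n(\bth)}$ is proportional to a multinomial likelihood with these cell probabilities. That likelihood is largest exactly at the observed frequencies, that is, at $p_i=\{1-\pi_{\bth}(X_i)\}/n_0$ and $\zeta_k=m_k/n_k$. If $m_0,m_1\ge1$ and $\ell_n$ has a maximizer $\hat\bth$, these values are feasible at $\hat\bth$, because $\partial\ell_n/\partial\alpha=0$ reads $\sum_{i\in M}\pi_{\hat\bth}(X_i)=m_1$. The MELE of $\bth$ is therefore found by maximizing $\ell_n$, and the fitted CDFs are, for $x\ge r$,
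\begin{equation}\label{fitted}
\begin{split}
\hat F_0(x)&=1-\frac{m_0}{n_0}+\frac1{n_0}\sum_{i\in M}\{1-\pi_{\hat\bth}(X_i)\}I(X_i\le x),\\
\hat F_1(x)&=1-\frac{m_1}{n_1}+\frac1{n_1}\sum_{i\in M}\pi_{\hat\bth}(X_i)I(X_i\le x).
\end{split}
\end{equation}
The jump of $\hat F_1$ at $X_i$ is $\exp\{\hat\bth^T\bQ(X_i)\}$ times that of $\hat F_0$, which proves \eqref{key}.

The estimator $\hat c$ maximizes $\hat H=\hat F_0-\hat F_1$ among the roots of $\hat\bth^T\bQ(x)=0$ that lie in $[\min_{i\in M}X_i,\max_{i\in M}X_i]$. If there is no such root, it maximizes $\hat H$ among the recorded values. In either case $\hat J=\hat H(\hat c)$.

\subsection{Asymptotic Properties}

Denote the true parameter values by $\bth_0$, $\bbeta_0$, $J_0$ and $c_0$, and the derivative of $\bq$ by $\dot\bq$. With $\omega(x)=\exp\{\bth_0^T\bQ(x)\}$, put
\[
\bb(t)=\begin{pmatrix}A_0(t)\\ \bA_1(t)\end{pmatrix}
=\int_r^t\frac{\omega}{1+\rho\omega}\,\bQ\,dF_0,\qquad
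\bA=\int_r^\infty\frac{\omega}{1+\rho\omega}\,\bQ\bQ^T\,dF_0,
\]
where $A_0(t)$ is the first coordinate of $\bb(t)$. Also put
\begin{gather*}
\bS=\frac{\rho}{1+\rho}\bA,\qquad \bV=\bS-\rho\,\bb(\infty)\bb(\infty)^T,\\
\sigma_N^2=(1+\rho)F_0(c_0)\{1-F_0(c_0)\}+\frac{1+\rho}{\rho}F_1(c_0)\{1-F_1(c_0)\}.
\end{gather*}

\begin{theorem}[Yuan, Li and Wu]\label{thm}
Let Conditions C1--C4 of the Appendix hold, and let $c_0>r$. Then the following limits hold in distribution as $n\to\infty$.

\noindent (a) $\sqrt n(\hat c-c_0)\to{\rm N}(0,\sigma_c^2)$, with
\[
\sigma_c^2=\frac{\bQ(c_0)^T\bS^{-1}\bV\bS^{-1}\bQ(c_0)}{\{\bbeta_0^T\dot\bq(c_0)\}^2}.
\]
(b) $\sqrt n(\hat J-J_0)\to{\rm N}(0,\sigma_J^2)$, with
\[
\sigma_J^2=\sigma_N^2-\frac{(1+\rho)^3}{\rho}\big\{A_0(c_0)-\bb(c_0)^T\bA^{-1}\bb(c_0)\big\}.
\]
\end{theorem}

The proof also explains the formula in (b). The term $\sigma_N^2$ belongs to the difference of the two empirical CDFs at $c_0$. The term in braces is the squared norm of the residual in a weighted least squares regression of $I(x\le c_0)$ on $\bQ(x)$ over $[r,\infty)$. The efficiency comparison $\sigma_J^2\le\sigma_N^2$ is therefore immediate, whether or not there is an LLOD.

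\section{CONCLUDING REMARKS}\label{remarks}

The proof in the Appendix gives slightly more than Theorem \ref{thm}. It approximates both estimators by sample averages, so they are jointly asymptotically normal. It uses the exponential moment in C4 only to obtain a second moment of $\bQ$. It also shows that the cost of estimating the cutoff is $\hat J-\hat H(c_0)=O_p(n^{-1})$, which is smaller than the bound available from \eqref{osc}. Indeed, for fixed $K$ the expected number of observations within $Kn^{-1/2}$ of $c_0$ is $O(n^{1/2})$, and each has $\hat F_0$-mass at most $1/n_0$. Since $\hat c-c_0=O_p(n^{-1/2})$, the range of integration in \eqref{key} has mass $O_p(n^{-1/2})$.

The cancellation in \eqref{key} is particular to the Youden index. Sensitivity and specificity taken separately, as in \cite{liu}, depend on $\hat c$ to first order, and our argument does not by itself give their limit laws.

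\section*{Appendix: Regularity Conditions and Proofs}

\subsection*{A.1 \ Regularity conditions}

The conditions are those of \cite{yuan}. As in their statement, which involves $\dot\bq$, the function $\bq$ is differentiable; we need this only near $c_0$.

\medskip\noindent
{\bf C1}. For every $\epsilon>0$, $\sup_{|x-c_0|\ge\epsilon}H(x)<J_0$.

\noindent
{\bf C2}. Both CDFs are twice continuously differentiable near $c_0$, and $H'(c_0)=0>H''(c_0)$.

\noindent
{\bf C3}. The ratio $\rho\in(0,\infty)$ stays fixed as $n\to\infty$.

\noindent
{\bf C4}. Model \eqref{drm} holds at $\bth_0$, the integral $\int_r^\infty\exp(\bth^T\bQ)\,dF_0$ is finite for all $\bth$ near $\bth_0$, and $\int_r^\infty\bQ\bQ^T dF_0$ is a positive definite matrix.

\subsection*{A.2 \ Some preparations}

For a function $g(X,D)$, write $P_ng=n^{-1}\sum_{i=1}^n g(X_i,D_i)$ and $Pg=E(P_ng)$. Thus $P$ is the law under which $D=k$ with probability $\lambda_k$ and $X\sim F_k$ given $D=k$. The law of large numbers and the central limit theorem, applied within each sample, give $P_ng=Pg+o_p(1)$ for integrable $g$ and
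\begin{equation}\label{clt}
\sqrt n(P_ng-Pg)\to{\rm N}\{0,v(g)\},\qquad
v(g)=P(gg^T)-\sum_{k=0}^1\lambda_k\mu_k\mu_k^T,
\end{equation}
for square integrable $g$, where $\mu_k=\int g(x,k)\,dF_k(x)$ are the group means.

Redefine $\bQ(x)$ to be zero for $x<r$, which changes no estimator. Then $P\|\bQ\|^2<\infty$, because C4 gives $\bQ$ a second moment under $F_0$ and a finite moment generating function near zero under $F_1$. Put $\pi=\pi_{\bth_0}$ and $w=\pi(1-\pi)$. By Bayes' formula, $\pi(x)$ is the conditional probability under $P$ that $D=1$ given $X=x\ge r$. Hence every integrable $h(X)$ that vanishes below $r$ satisfies
\begin{equation}\label{bayes}
\begin{gathered}
P\{(D-\pi)h\}=0,\\
P\{D(D-\pi)h\}=P\{(D-\pi)^2h\}=P(wh)=\lambda_1\int_r^\infty\frac{\omega}{1+\rho\omega}\,h\,dF_0.
\end{gathered}
\end{equation}
In particular $P(w\bQ\bQ^T)=\bS$, which is positive definite by C4. For square integrable $h$ vanishing below $r$, define
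\[
R_n(\bth,h)=P_n\{(D-\pi_{\bth})h\},\qquad h^\perp=h-P(wh\bQ^T)\bS^{-1}\bQ .
\]
Then $P(wh^\perp\bQ)=0$, and $R_n(\bth_0,h)=O_p(n^{-1/2})$ by \eqref{clt} and \eqref{bayes}. Throughout, $\delta_n=n^{-1/4}$.

\begin{lemma}\label{lem1}
Under C3 and C4, $\ell_n$ attains its maximum with probability tending to one. Moreover, for each square integrable $h$ vanishing below $r$,
\[
\hat\bth-\bth_0=\bS^{-1}R_n(\bth_0,\bQ)+o_p(n^{-1/2}),\qquad
R_n(\hat\bth,h)=R_n(\bth_0,h^\perp)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The derivative of $z\mapsto\rho e^z/(1+\rho e^z)$ lies in $(0,1)$ and is 1-Lipschitz. So for $\|\bu\|\le\delta_n$,
\[
|\pi_{\bth_0+\bu}-\pi-w\bQ^T\bu|\le\|\bu\|\,\|\bQ\|\min(1,\delta_n\|\bQ\|).
\]
The expectation of $P_n\{|h|\,\|\bQ\|\min(1,\delta_n\|\bQ\|)\}$ tends to zero by dominated convergence, and $P_n(wh\bQ)=P(wh\bQ)+o_p(1)$. Therefore, uniformly in $\|\bu\|\le\delta_n$,
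\begin{equation}\label{lin}
R_n(\bth_0+\bu,h)=R_n(\bth_0,h)-P(wh\bQ^T)\bu+o_p(1)\|\bu\|.
\end{equation}

The function $\ell_n/n$ is concave, with gradient $R_n(\bth,\bQ)$. Applying \eqref{lin} to the coordinates of $\bQ$ gives, uniformly on the sphere $\|\bu\|=\delta_n$,
\[
\bu^TR_n(\bth_0+\bu,\bQ)=-\bu^T\bS\bu+o_p(\delta_n^2).
\]
With probability tending to one this is negative on the whole sphere. By concavity, $\ell_n$ then decreases strictly along every ray from $\bth_0$ beyond distance $\delta_n$. So it attains its maximum, and every maximizer satisfies $\|\hat\bth-\bth_0\|\le\delta_n$ and $R_n(\hat\bth,\bQ)=0$.

Now put $\bu=\hat\bth-\bth_0$ in \eqref{lin}. With $h=\bQ$ we get $\{\bS+o_p(1)\}(\hat\bth-\bth_0)=R_n(\bth_0,\bQ)$, which gives the first expansion. Substituting it into \eqref{lin} for general $h$ gives the second.
\end{proof}

Let $\tilde F_k$ be the empirical CDF of group $k$, and let $I_x=I(r\le X\le x)$. Subtracting $\tilde F_k$ from \eqref{fitted} yields the exact identities
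\begin{equation}\label{exact}
\hat F_0(x)=\tilde F_0(x)+R_n(\hat\bth,I_x)/\lambda_0,\qquad
\hat F_1(x)=\tilde F_1(x)-R_n(\hat\bth,I_x)/\lambda_1 .
\end{equation}
By Lemma \ref{lem1}, $\hat F_k(x)=F_k(x)+o_p(1)$ for each $x\in[r,\infty]$. P\'olya's argument makes this uniform. Take a finite grid from $r$ to $\infty$ on which the continuous function $F_k$ has increments at most $\epsilon$. By monotonicity, the error at any point exceeds the largest error on the grid by at most $\epsilon$. Hence
\[
\Delta_n=\sum_{k=0}^1\,\sup_{x\ge r}|\hat F_k(x)-F_k(x)|=o_p(1).
\]

\begin{lemma}\label{lem2}
Under the conditions of Theorem \ref{thm}, the slope $s=\bbeta_0^T\dot\bq(c_0)$ is positive, and
\[
\hat c-c_0=-s^{-1}\bQ(c_0)^T(\hat\bth-\bth_0)+o_p(n^{-1/2}),\qquad
\hat J=\hat H(c_0)+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Near $c_0$, take $f_k=F_k'$. By C2, $f_0(c_0)=f_1(c_0)$. This value is positive, since otherwise both densities would have a minimum at $c_0$ and $H''(c_0)$ would vanish. From $H'=(1-\omega)f_0$ we now obtain $\bth_0^T\bQ(c_0)=0$ and $s=-H''(c_0)/f_0(c_0)>0$.

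Write $\hat\psi(x)=\hat\bth^T\bQ(x)$. By Lemma \ref{lem1}, $\hat\psi(c_0)=\bQ(c_0)^T(\hat\bth-\bth_0)=O_p(n^{-1/2})$. Also $\hat\psi(x)-\hat\psi(c_0)=\hat\bbeta^T\{\bq(x)-\bq(c_0)\}$. So for any $\epsilon_n=o_p(1)$,
\begin{equation}\label{local}
\hat\psi(x)=\hat\psi(c_0)+\{s+o_p(1)\}(x-c_0)\quad\text{uniformly in }|x-c_0|\le\epsilon_n .
\end{equation}
We use this expansion three times.

First, $\hat\psi(c_0\pm\delta_n)=\{\pm s+o_p(1)\}\delta_n$. With probability tending to one, $\hat\psi$ therefore has a root $c^*$ within $\delta_n$ of $c_0$, and there are recorded values on both sides of $[c_0-\delta_n,c_0+\delta_n]$, because $f_0>0$ near $c_0>r$. On this event the definition of $\hat c$ gives $\hat\psi(\hat c)=0$ and $\hat H(\hat c)\ge\hat H(c^*)$, so
\[
H(\hat c)\ge H(c^*)-2\Delta_n=J_0+o_p(1).
\]
By C1, $\hat c-c_0=o_p(1)$.

Second, we may now take $\epsilon_n=|\hat c-c_0|$ and $x=\hat c$ in \eqref{local}. This gives $\hat c-c_0=-\hat\psi(c_0)/\{s+o_p(1)\}$, which is the first expansion. In particular $\hat c-c_0=O_p(n^{-1/2})$.

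Third, \eqref{local} then shows that $\hat\psi$, and hence $1-e^{\hat\psi}$, is $O_p(n^{-1/2})$ uniformly between $c_0$ and $\hat c$. By \eqref{key},
\begin{align*}
|\hat J-\hat H(c_0)|&\le O_p(n^{-1/2})\,|\hat F_0(\hat c)-\hat F_0(c_0)|\\
&\le O_p(n^{-1/2})\,\{|F_0(\hat c)-F_0(c_0)|+2\Delta_n\}=o_p(n^{-1/2}).\qedhere
\end{align*}
\end{proof}

\subsection*{A.3 \ Proof of Theorem 1}

Put $\kappa=1/\lambda_0+1/\lambda_1=(1+\rho)^2/\rho$.

For Part (a), let $g=(D-\pi)\bQ$. Lemmas \ref{lem1} and \ref{lem2} give
\[
\hat c-c_0=-s^{-1}\bQ(c_0)^T\bS^{-1}P_ng+o_p(n^{-1/2}).
\]
By \eqref{bayes}, $Pg=0$, $P(gg^T)=\bS$ and $P(Dg)=\lambda_1\bb(\infty)$. The group means of $g$ are thus $\mu_1=\bb(\infty)$ and $\mu_0=-\rho\,\bb(\infty)$. Since $\lambda_1+\lambda_0\rho^2=\rho$, we have $v(g)=\bV$, and \eqref{clt} proves (a).

For Part (b), let $\eta=I_{c_0}^\perp$ and
\[
\phi=\Big(\frac{1-D}{\lambda_0}-\frac{D}{\lambda_1}\Big)I(X\le c_0),\qquad
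\xi=\kappa(D-\pi)\eta .
\]
Then $P_n\phi=\tilde F_0(c_0)-\tilde F_1(c_0)$ is a difference of independent binomial proportions, so $P\phi=J_0$ and $v(\phi)=\sigma_N^2$. By Lemma \ref{lem2}, \eqref{exact} and Lemma \ref{lem1},
\[
\hat J=P_n\phi+\kappa R_n(\hat\bth,I_{c_0})+o_p(n^{-1/2})=P_n(\phi+\xi)+o_p(n^{-1/2}).
\]
The orthogonality $P(w\eta\bQ)=0$ has two consequences. Its first coordinate is $P(w\eta)=0$, so $\xi$ has mean zero in each group by \eqref{bayes}. It also gives
\[
P(w\eta^2)=P(wI_{c_0}\eta)=\lambda_1\big\{A_0(c_0)-\bb(c_0)^T\bA^{-1}\bb(c_0)\big\}.
\]
Since $\phi=(1/\lambda_0-\kappa D)I(X\le c_0)$, \eqref{bayes} yields $P(\phi\xi)=-\kappa^2P(wI_{c_0}\eta)$ and $P\xi^2=\kappa^2P(w\eta^2)$. Consequently $P(\phi+\xi)=J_0$ and
\[
v(\phi+\xi)=v(\phi)+2P(\phi\xi)+P\xi^2=\sigma_N^2-\kappa^2P(w\eta^2)=\sigma_J^2,
\]
where the last step uses $\kappa^2\lambda_1=(1+\rho)^3/\rho$. Now \eqref{clt} proves (b). \qed

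\end{document}
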